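# A SHORT PROOF OF THE BEST APPROXIMATION THEOREM FOR THE LINEAR RESPONSE EIGENVALUE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the linear response eigenvalue problem given by two symmetric positive semidefinite matrices, at least one of them definite. Bai and Li showed that a structure-preserving projection onto a pair of subspaces gives the best approximations, in the sense of trace minimization, to the smallest nonnegative eigenvalues. We give a self-contained proof from one symmetric eigendecomposition, one QR factorization, and the completion of a square. The same computation decides when the infimum is attained and identifies all minimizers. A block elimination extends the proof to any two subspaces that are not orthogonal to each other. The accompanying invariance and interlacing theorems then follow in a few lines each.

**Key words.** linear response, trace minimization, structure-preserving projection, QR factorization, interlacing inequalities

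**AMS subject classifications.** 15A18, 15A42, 65F15

## 1. Introduction.

The linear response (LR) eigenvalue problem is

$$Hz\equiv\begin{bmatrix}0&K\\ M&0\end{bmatrix}\begin{bmatrix}y\\ x\end{bmatrix}=\lambda\begin{bmatrix}y\\ x\end{bmatrix}.\tag{1.1}$$

Throughout, $K,M\in\mathbb R^{n\times n}$ are symmetric positive semidefinite, and at least one is definite. The eigenvalues of $H$ are then $\pm\lambda_i$ with $0\le\lambda_1\le\cdots\le\lambda_n$. A principle that goes back to Thouless [12] (see also [13, 1]) identifies $\lambda_1$ as the infimum of

$$\rho(x,y)=\frac{x^{\mathrm T}Kx+y^{\mathrm T}My}{2|x^{\mathrm T}y|},\qquad x^{\mathrm T}y\ne0.$$

For $k$ eigenvalues at once, the corresponding functional is

$$\varphi(X,Y)=\tfrac12\operatorname{trace}(X^{\mathrm T}KX+Y^{\mathrm T}MY),\qquad X,Y\in\mathbb R^{n\times k}.$$

Given subspaces $\mathcal U,\mathcal V\subseteq\mathbb R^n$, call $(X,Y)$ *feasible* if

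$$\operatorname{span}(X)\subseteq\mathcal U,\qquad \operatorname{span}(Y)\subseteq\mathcal V,\qquad X^{\mathrm T}Y=I_k.$$

Bai and Li [2] attach to $\{\mathcal U,\mathcal V\}$ a small matrix $H_{\mathrm{SR}}$ of the form (1.1), with eigenvalues $\pm\mu_j$, where $0\le\mu_1\le\mu_2\le\cdots$. Their main theorem [2, Theorems 3.1 and A.1] is that

$$\inf_{(X,Y)\ \text{feasible}}\varphi(X,Y)=\sum_{j=1}^k\mu_j,\tag{1.2}$$

and that the eigenvectors of $H_{\mathrm{SR}}$ supply the corresponding approximate eigenvectors of $H$. Their block conjugate gradient algorithms rest on this result.

The difficulty in (1.2) is the lower bound. In [2] it is reduced to the case $\mathcal U=\mathcal V=\mathbb R^n$, the trace minimization principle proved separately in [1, Theorem 3.2]. The bound also follows from the trace theorems for definite and semidefinite pencils [8, 10], and, when $K$ and $M$ are both definite, from Hiroshima's theorem on symplectic eigenvalues [7]. Bhatia and Jain [3] gave a short proof of the latter through Williamson's normal form, the completion of symplectic bases, and interlacing. Son and Stykel [11] extended it to semidefinite matrices by means of pencil theory. A deflated form of the LR principle is used in [9].

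The simplest earlier proof known to us is due to Uhlmann [14, Theorem 2 and section 5], who obtained the full-space principle as a formula for the partial fidelities of quantum states. He first transforms $M$ to the identity. For the lower bound he then passes to an eigenbasis of $XX^{\mathrm T}$ and applies the arithmetic-geometric mean inequality, Jensen's inequality for the square root, and Ky Fan's trace principle [4].

Our proof replaces these four steps by two. Neither $\varphi$ nor feasibility changes when $X$ and $Y$ are multiplied on the right by the same orthogonal matrix, so we may make the coordinate matrix of $Y$ lower triangular. Completing a square then shows that the $j$th pair of columns contributes at least $\mu_j$ to $\varphi$. It does not matter that $X$ is left unstructured, because a product of two coordinates vanishes as soon as one of them does. No trace inequality, min-max theorem, majorization, or perturbation of $K$ and $M$ is used.

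Several ingredients are borrowed. The normal form and the trial matrices for the upper bound are those of [14]; see also [1]. The Schur complement reduction in the appendix is that of [2]. Choosing a basis adapted to a flag of eigenspaces is a classical device for Hermitian matrices, used by Hersch and Zwahlen [6]; see [5, section 6]. Our contribution, which we have not seen elsewhere, is to apply this device to just one member of a biorthogonal pair, through the identity (3.1) below.

Section 2 recalls $H_{\mathrm{SR}}$ and puts it in normal form. Section 3 proves the theorem when the two subspaces are paired nonsingularly, and section 4 closes with some remarks. The appendix covers general pairs of subspaces, invariance, and interlacing. Each theorem has the same number as its counterpart in [2].

**Notation.** We write $\operatorname{span}(X)$ for the column space of $X$, $X^\dagger$ for its Moore–Penrose inverse, and $\oplus$ for the block diagonal sum. All theorems below are symmetric under the interchange of $(K,\mathcal U,x)$ with $(M,\mathcal V,y)$. In the proofs we therefore assume that $M$ is definite.

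## 2. Normal bases for a pair of subspaces.

Let $U,V\in\mathbb R^{n\times\ell}$ be basis matrices of $\mathcal U,\mathcal V$, and suppose that $W=U^{\mathrm T}V$ is nonsingular. Take any factorization $W=W_1^{\mathrm T}W_2$ into square matrices and put $E=UW_1^{-1}$ and $F=VW_2^{-1}$, so that $E^{\mathrm T}F=I_\ell$. The projection of Bai and Li is

$$H_{\mathrm{SR}}=\begin{bmatrix}0&\hat K\\ \hat M&0\end{bmatrix},\qquad \hat K=E^{\mathrm T}KE,\quad \hat M=F^{\mathrm T}MF.\tag{2.1}$$

If $\left[\begin{smallmatrix}\hat y\\ \hat x\end{smallmatrix}\right]$ is an eigenvector of $H_{\mathrm{SR}}$ with eigenvalue $\mu$, then $\left[\begin{smallmatrix}F\hat y\\ E\hat x\end{smallmatrix}\right]$ is called an *approximate eigenvector* of $H$ for $\mu$.

The matrix $\hat M$ is positive definite and $\hat K$ is positive semidefinite. By the spectral theorem,

$$\hat M^{1/2}\hat K\hat M^{1/2}=G\Omega^2G^{\mathrm T},\qquad \Omega=\operatorname{diag}(\mu_1,\dots,\mu_\ell),\quad 0\le\mu_1\le\cdots\le\mu_\ell,$$

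with $G$ orthogonal. Put $S=\hat M^{1/2}G$. Then $P=ES=[p_1,\dots,p_\ell]$ and $Q=FS^{-\mathrm T}=[q_1,\dots,q_\ell]$ are basis matrices of $\mathcal U$ and $\mathcal V$ that satisfy

$$P^{\mathrm T}KP=\Omega^2,\qquad Q^{\mathrm T}MQ=I_\ell,\qquad P^{\mathrm T}Q=I_\ell.\tag{2.2}$$

We call them *normal bases*. Since

$$(S^{-\mathrm T}\oplus S)^{-1}H_{\mathrm{SR}}\,(S^{-\mathrm T}\oplus S)=\begin{bmatrix}0&\Omega^2\\ I_\ell&0\end{bmatrix},$$

the eigenvalues of $H_{\mathrm{SR}}$ are $\pm\mu_j$, and the approximate eigenvectors for $\mu_j$ are exactly the vectors

$$\begin{bmatrix}y\\ x\end{bmatrix}=\begin{bmatrix}Qb\\ Pa\end{bmatrix}\quad\text{with}\quad a\ne0,\quad \Omega^2a=\mu_j^2a,\quad b=\mu_ja.\tag{2.3}$$

For $E=F=I_n$ we have $H_{\mathrm{SR}}=H$ and $\mu_j=\lambda_j$.

## 3. Best approximations by triangularization.

Let $x=Pa$ and $y=Qb$, where $b_1=\cdots=b_{j-1}=0$ and $a$ is arbitrary. By (2.2),

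$$x^{\mathrm T}Kx+y^{\mathrm T}My-2\mu_j\,x^{\mathrm T}y=\sum_{i<j}\mu_i^2a_i^2+\sum_{i\ge j}\Big[(\mu_i^2-\mu_j^2)a_i^2+(\mu_ja_i-b_i)^2\Big]\ \ge\ 0.\tag{3.1}$$

*The lower bound.* Let $(X,Y)$ be feasible, and write $Y=QB$ with $B\in\mathbb R^{\ell\times k}$. A QR factorization of $B^{\mathrm T}$ gives an orthogonal $Z\in\mathbb R^{k\times k}$ such that $BZ$ is zero above its diagonal. The pair $(XZ,YZ)$ is feasible and has the same value of $\varphi$. Its $j$th columns $x_j,y_j$ satisfy the hypothesis of (3.1), and $x_j^{\mathrm T}y_j=1$. Hence

$$\varphi(X,Y)=\frac12\sum_{j=1}^k\big(x_j^{\mathrm T}Kx_j+y_j^{\mathrm T}My_j\big)\ \ge\ \sum_{j=1}^k\mu_j.\tag{3.2}$$

*The upper bound.* For $t_1,\dots,t_k>0$, the columns $x_j=t_j^{-1/2}p_j$ and $y_j=t_j^{1/2}q_j$ form a feasible pair with

$$\varphi(X,Y)=\frac12\sum_{j=1}^k\Big(\frac{\mu_j^2}{t_j}+t_j\Big)\ \longrightarrow\ \sum_{j=1}^k\mu_j\qquad\text{as }t_j\downarrow\mu_j.\tag{3.3}$$

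This completes the proof of (1.2). The value of $\rho$ is unchanged by $(x,y)\mapsto(cx,\pm cy)$ with $c\neq0$, so in minimizing $\rho$ we may take $x^{\mathrm T}y=1$. The case $k=1$ therefore says that the infimum of $\rho$ over $\mathcal U\times\mathcal V$ is $\mu_1$.

*The eigenvectors.* In (3.3), the scaled column $t_j^{1/2}\left[\begin{smallmatrix}y_j\\ x_j\end{smallmatrix}\right]$ tends to the approximate eigenvector $\left[\begin{smallmatrix}\mu_jq_j\\ p_j\end{smallmatrix}\right]$. If $\mu_1>0$, the choice $t_j=\mu_j$ attains the infimum. More generally, every vector (2.3) satisfies

$$x^{\mathrm T}Kx=y^{\mathrm T}My=\mu_j\,x^{\mathrm T}y=\mu_j^2\,a^{\mathrm T}a.$$

Thus $\rho(x,y)=\mu_j$ if $\mu_j>0$, and any feasible pair whose columns form approximate eigenvectors for $\mu_1,\dots,\mu_k$ is a minimizer.

Conversely, suppose that equality holds in (3.2). Then all terms on the right of (3.1) vanish for each pair $x_j,y_j$. For $j=1$ this gives $b=\mu_1a$, and $a^{\mathrm T}b=1$ forces $\mu_1>0$. For each $j$ it follows that $a_i=0=b_i$ when $i<j$. The remaining terms give $b=\mu_ja$ and $\Omega^2a=\mu_j^2a$, which is (2.3).

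We have proved the following theorem.

**THEOREM 3.1.** *Let $K,M\in\mathbb R^{n\times n}$ be symmetric positive semidefinite, at least one of them definite. Let $\mathcal U,\mathcal V$ have basis matrices $U,V\in\mathbb R^{n\times\ell}$ with $U^{\mathrm T}V$ nonsingular. Let $\pm\mu_j$, with $0\le\mu_1\le\cdots\le\mu_\ell$, be the eigenvalues of $H_{\mathrm{SR}}$, and let $1\le k\le\ell$.*

1. *We have*
$$\inf_{(X,Y)\ \mathrm{feasible}}\varphi(X,Y)=\sum_{j=1}^k\mu_j,\qquad \inf_{x\in\mathcal U,\ y\in\mathcal V}\rho(x,y)=\mu_1.$$
*Moreover, $\rho$ equals $\mu_j$ at every approximate eigenvector for $\mu_j>0$.*
2. *If $\mu_1>0$, both infima are attained. A feasible pair $(X,Y)$ is a minimizer if and only if, for some orthogonal $Z$, the columns of $\left[\begin{smallmatrix}Y\\ X\end{smallmatrix}\right]Z$ are approximate eigenvectors for $\mu_1,\dots,\mu_k$.*
3. *If $\mu_1=0$, neither infimum is attained. There is a minimizing sequence along which the columns of $\left[\begin{smallmatrix}Y\\ X\end{smallmatrix}\right]$, suitably scaled, converge to approximate eigenvectors for $\mu_1,\dots,\mu_k$.*

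*Remark* 3.1. Items 2 and 3 make precise the sense in which the approximate eigenvectors are optimal. A limit is unavoidable in item 3, because $\rho$ takes the form $0/0$ at an approximate eigenvector for $0$. In [2], $\rho$ is also allowed the value $+\infty$, which does not affect its infimum.

## 4. Concluding remarks.

In normal bases, the best approximation theorem reduces to the identity (3.1), applied once to each column of a triangularized trial pair. The trace principles that earlier proofs take as input come out as special cases. Taking $\mathcal U=\mathcal V=\mathbb R^n$ gives the principle of [1] used in [2]. Taking also $K=M$ and $X=Y$ in (3.2) gives Ky Fan's inequality, used in [14], for positive definite matrices, and hence by a shift for all symmetric matrices.

The proof also applies to complex Hermitian $K$ and $M$ under the same definiteness assumptions. Transposes become conjugate transposes, and $G$ and $Z$ become unitary. In (3.1), squares become squared moduli and $x^{\mathrm T}y$ becomes $\operatorname{Re}(x^{\mathrm H}y)$.

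## Appendix. Best approximations: General pairs of subspaces.

Now let $U\in\mathbb R^{n\times\ell_1}$ and $V\in\mathbb R^{n\times\ell_2}$ be basis matrices of $\mathcal U$ and $\mathcal V$, and assume only that $W=U^{\mathrm T}V$ has rank $r\ge1$. Feasible pairs can exist only for $k\le r$.

We first recall the construction in [2]. Choose factorizations

$$W=W_1^{\mathrm T}W_2,\qquad W_i^{\mathrm T}=T_i\begin{bmatrix}R_i\\ 0\end{bmatrix}\quad(i=1,2),$$

with $T_i\in\mathbb R^{\ell_i\times\ell_i}$ and $R_i\in\mathbb R^{r\times r}$ nonsingular. Split $UT_1^{-\mathrm T}=[U_1,U_2]$ and $VT_2^{-\mathrm T}=[V_1,V_2]$ after column $r$, and put $K_{ij}=U_i^{\mathrm T}KU_j$ and $M_{ij}=V_i^{\mathrm T}MV_j$. Blocks may be empty, and an empty square block counts as definite. The projection is

$$\hat H_{\mathrm{SR}}=\begin{bmatrix}0&\hat K\\ \hat M&0\end{bmatrix},\qquad
\begin{aligned}\hat K&=R_1^{-1}(K_{11}-K_{12}K_{22}^\dagger K_{21})R_1^{-\mathrm T},\\ \hat M&=R_2^{-1}(M_{11}-M_{12}M_{22}^\dagger M_{21})R_2^{-\mathrm T}.\end{aligned}\tag{A.1}$$

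The approximate eigenvectors attached to an eigenvector $\left[\begin{smallmatrix}\hat y\\ \hat x\end{smallmatrix}\right]$ of $\hat H_{\mathrm{SR}}$ are the vectors $\left[\begin{smallmatrix}y\\ x\end{smallmatrix}\right]$ with

$$\begin{aligned}x&=U_1R_1^{-\mathrm T}\hat x+U_2u,&\qquad K_{22}u&=-K_{21}R_1^{-\mathrm T}\hat x,\\ y&=V_1R_2^{-\mathrm T}\hat y+V_2v,&\qquad M_{22}v&=-M_{21}R_2^{-\mathrm T}\hat y.\end{aligned}\tag{A.2}$$

We show that (A.1) is just (2.1) for a smaller pair of subspaces. Put

$$E=(U_1-U_2K_{22}^\dagger K_{21})R_1^{-\mathrm T},\qquad F=(V_1-V_2M_{22}^\dagger M_{21})R_2^{-\mathrm T}.$$

Then $[E,U_2]$ and $[F,V_2]$ are basis matrices of $\mathcal U$ and $\mathcal V$. From $[U_1,U_2]^{\mathrm T}[V_1,V_2]=T_1^{-1}WT_2^{-\mathrm T}=R_1R_2^{\mathrm T}\oplus0$ we get

$$U_2^{\mathrm T}V=0,\qquad U^{\mathrm T}V_2=0,\qquad E^{\mathrm T}F=I_r.\tag{A.3}$$

Since $\operatorname{span}(K_{21})\subseteq\operatorname{span}(U_2^{\mathrm T}K^{1/2})=\operatorname{span}(K_{22})$, we have $K_{22}K_{22}^\dagger K_{21}=K_{21}$, and likewise for $M$. Therefore

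$$U_2^{\mathrm T}KE=0,\qquad V_2^{\mathrm T}MF=0,\qquad E^{\mathrm T}KE=\hat K,\qquad F^{\mathrm T}MF=\hat M.\tag{A.4}$$

So $\hat H_{\mathrm{SR}}$ is the matrix (2.1) for the pair $\{\operatorname{span}(E),\operatorname{span}(F)\}$, to which Theorem 3.1 applies.

Write any $x\in\mathcal U$ and $y\in\mathcal V$ as $x=E\hat x+U_2g$ and $y=F\hat y+V_2h$. By (A.3) and (A.4),

$$x^{\mathrm T}y=\hat x^{\mathrm T}\hat y,\qquad x^{\mathrm T}Kx=\hat x^{\mathrm T}\hat K\hat x+g^{\mathrm T}K_{22}g,\qquad y^{\mathrm T}My=\hat y^{\mathrm T}\hat M\hat y+h^{\mathrm T}M_{22}h.\tag{A.5}$$

Deleting the components $U_2g$ and $V_2h$ from the columns of a feasible pair thus preserves feasibility and does not increase $\varphi$. It leaves $\varphi$ unchanged exactly when every column has

$$K_{22}g=0,\qquad M_{22}h=0.\tag{A.6}$$

Hence the two pairs of subspaces have the same infimum. The minimizers for $\{\mathcal U,\mathcal V\}$ are those for the smaller pair, with arbitrary components satisfying (A.6) added.

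The approximate eigenvectors are related in the same way. Indeed, the substitutions $g=u+K_{22}^\dagger K_{21}R_1^{-\mathrm T}\hat x$ and $h=v+M_{22}^\dagger M_{21}R_2^{-\mathrm T}\hat y$ turn (A.2) into $x=E\hat x+U_2g$ and $y=F\hat y+V_2h$, subject to (A.6). By (A.5), such components do not change $\rho$ either. This proves the general form of the theorem.

**THEOREM A.1.** *Let $K,M$ be as in Theorem* 3.1*, and let $\mathcal U,\mathcal V$ have basis matrices $U\in\mathbb R^{n\times\ell_1}$ and $V\in\mathbb R^{n\times\ell_2}$. Let $1\le k\le r=\operatorname{rank}(U^{\mathrm T}V)$. Then items* 1–3 *of Theorem* 3.1 *hold for the eigenvalues $\pm\mu_j$, $0\le\mu_1\le\cdots\le\mu_r$, of $\hat H_{\mathrm{SR}}$ and the approximate eigenvectors* (A.2).

The construction involves arbitrary choices of bases and factorizations. They do not affect the outcome.

**THEOREM A.2.** *Under the hypotheses of Theorem* A.1*, the eigenvalues of $\hat H_{\mathrm{SR}}$, and the set of approximate eigenvectors for each eigenvalue, depend only on $K,M,\mathcal U,\mathcal V$. Formula* (A.2) *attaches a unique vector to an eigenvector of $\hat H_{\mathrm{SR}}$ if and only if $K_{22}$ and $M_{22}$ are both definite. This condition is also independent of the choices.*

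*Proof.* The eigenvalues are determined by the infima (1.2) for $k=1,\dots,r$. With $x$ and $y$ written as in (A.5),

$$[E,U_2]^{\mathrm T}(Kx-\mu y)=\begin{bmatrix}\hat K\hat x-\mu\hat y\\ K_{22}g\end{bmatrix},\qquad [F,V_2]^{\mathrm T}(My-\mu x)=\begin{bmatrix}\hat M\hat y-\mu\hat x\\ M_{22}h\end{bmatrix}.$$

By (A.3), $\operatorname{span}(U_2)=\mathcal U\cap\mathcal V^\perp$ and $\operatorname{span}(V_2)=\mathcal V\cap\mathcal U^\perp$. So $x\in\mathcal U$ and $y\in\mathcal V$ form an approximate eigenvector for $\mu$ if and only if

$$Kx-\mu y\perp\mathcal U,\qquad My-\mu x\perp\mathcal V,\qquad (x,y)\notin\mathcal V^\perp\times\mathcal U^\perp.$$

These conditions involve none of the choices. Uniqueness in (A.2) means that (A.6) forces $g=0$ and $h=0$, that is, that $K_{22}$ and $M_{22}$ are definite. Equivalently, $K$ is definite on $\mathcal U\cap\mathcal V^\perp$ and $M$ is definite on $\mathcal V\cap\mathcal U^\perp$. ∎

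Finally, (3.1) and a dimension count give the interlacing inequalities. Singular $K$ needs no separate treatment.

**THEOREM A.3.** *Under the hypotheses of Theorem* A.1*, and with $\lambda_m=\infty$ for $m>n$,*

$$\lambda_j\le\mu_j\le\lambda_{j+2n-\ell_1-\ell_2}\qquad(1\le j\le r).$$

*Proof.* Let $P,Q$ be normal bases for $\{\operatorname{span}(E),\operatorname{span}(F)\}$, and let $P^\circ,Q^\circ$ be normal bases for $\{\mathbb R^n,\mathbb R^n\}$. In (3.1) we have $b_i=p_i^{\mathrm T}y$. Together with (A.5), this gives

$$x^{\mathrm T}Kx+y^{\mathrm T}My\ge2\mu_j\,x^{\mathrm T}y\qquad\text{if }x\in\mathcal U,\ y\in\mathcal V,\ y\perp p_1,\dots,p_{j-1},\tag{A.7}$$

$$x^{\mathrm T}Kx+y^{\mathrm T}My\ge2\lambda_j\,x^{\mathrm T}y\qquad\text{if }x,y\in\mathbb R^n,\ y\perp p^\circ_1,\dots,p^\circ_{j-1}.\tag{A.8}$$

Choose a unit vector $c\in\mathbb R^r$, supported on its first $j$ entries, such that $y=Qc$ satisfies the $j-1$ linear conditions in (A.8). With $x=Pc$ we have $x^{\mathrm T}y=y^{\mathrm T}My=1$ and $x^{\mathrm T}Kx\le\mu_j^2$. Applying (A.8) to $(x,\lambda_jy)$ gives $\mu_j^2+\lambda_j^2\ge2\lambda_j^2$, so $\lambda_j\le\mu_j$.

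Now suppose that $m=j+2n-\ell_1-\ell_2\le n$. For $x=P^\circ c$ and $y=Q^\circ c$, the conditions in (A.7) amount to

$$(n-\ell_1)+(n-\ell_2)+(j-1)=m-1$$

homogeneous linear equations in $c\in\mathbb R^n$. They have a unit solution supported on the first $m$ entries. For this solution $x^{\mathrm T}y=y^{\mathrm T}My=1$ and $x^{\mathrm T}Kx\le\lambda_m^2$. Applying (A.7) to $(x,\mu_jy)$ gives $\lambda_m^2+\mu_j^2\ge2\mu_j^2$, so $\mu_j\le\lambda_m$. ∎
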